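# The Detection Boundary for Change-Points of Arbitrary Rank in Markov Chain Bernoulli Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple change-point detection in networks whose edges are independent, time-inhomogeneous Markov chains. Fan and Wu gave an operator-norm condition for detection that is suited to changes of bounded rank. We prove a weaker sufficient condition for changes of every rank, using a polynomial-time method that needs neither the ranks nor the spacings. We also prove a minimax lower bound of the same form. When the dependence coefficient is bounded away from one, the two bounds determine the required spacing up to a constant factor. They show that heterogeneous transitions can hide a change. For example, on $n$ nodes, a change of rank $r$ and squared Frobenius norm $n$ needs spacing of order $\min(\sqrt r,\log n)$, against constant order under independence. For localization, we reduce the factor $\log^3T$ to the optimal $\log K$ under weaker assumptions.

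## 1 Introduction

Edges of a dynamic network tend to persist, and their persistence varies across pairs of nodes and over time. Fan and Wu [5] studied change-points in the connection probabilities under a model with both features. Let $n$ be the network size, $T$ the number of observations, $\Delta$ the minimal spacing and $\Xi<1$ a bound on the dependence. Put $g=1-\Xi$. Their Theorem 3.1 isolates all $K$ change-points if every jump matrix $D$ satisfies
$$g\Delta\|D\|_{op}^2\gtrsim n+g^{-1}\log T. \tag{1}$$
For jumps of rank at most $r$ and Frobenius norm at least $\kappa$, their Theorem 3.3 gives localization error $O(\log^3T/(g\kappa^2))$. It assumes $g\Delta\kappa^2\gg nr\log^3T$, among other conditions. To our knowledge, these are the strongest guarantees for this model.

More is known under temporal independence. Wang, Yu and Rinaldo [14] obtained nearly optimal bounds in the Frobenius norm. Enikeeva and Klopp [4] treated testing in the operator norm, and Fan et al. [6] treated sparse changes of fixed rank. For Gaussian vectors of dimension $p$, Pilliat, Carpentier and Verzelen [9] found the boundary $\sqrt{pL}+L$ for dense changes, where $L=\log(T/\Delta)$.

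Under dependence, Liu, Gao and Samworth [8] showed that an unknown Gaussian covariance can imitate a dense change in mean. This is the closest precedent for our lower bound. Their class does not impose a Markov property, binary observations or a rank constraint. Quadratic tests for dependent vectors appear in [15, 16]. Under strong mixing, [16] assumes that the logarithm of the dimension is small relative to a power of the sample size.

In this paper, we show that detection in Markov chain Bernoulli networks is governed by
$$\Psi_r(L,\epsilon)=L+\min\left\{nr,\ \ n\sqrt r\,L^{1/4}+nr\epsilon,\ \ n\sqrt L+n^2\epsilon\right\}, \tag{2}$$
with $\epsilon=\Xi^{\Theta(\Delta)}$. Our contributions are the following.

1. **Detection at every rank.** The condition $(1+g\Delta)\kappa^2\gtrsim\Psi_r$ is sufficient. The three terms of the minimum come from a spectral test, a four-cycle test and a quadratic test. We also remove the factor $g^{-1}$ from (1).
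2. **A lower bound of the same form.** We construct mixtures of binary Markov chains that account for the terms caused by dependence. The bounds agree up to the constants in front and in the exponent, apart from a factor of at most $\log^2(en)$ in one regime with $\Xi\to1$.
3. **Optimal localization.** Under $(1+g\Delta)\kappa^2\gtrsim nr+L$ alone, we obtain error $O_P(\log(K+1)/(g\kappa^2))$, with a matching lower bound for $\kappa^2\le\frac18\log(K+1)$. Sufficiently large jumps are recovered exactly.

Section 2 describes the model. Section 3 gives the algorithms and theorems, and Section 4 concludes. Proofs and additional lemmas are in the appendix.

### 1.1 Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $x_\pm=\max(\pm x,0)$ and set $0^0=1$. For a matrix $M$, $M_i$ is its $i$th row, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

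For symmetric $M$, let $\Pi_aM$ be the Frobenius projection onto $\{\|\cdot\|_{op}\le a\sqrt n\}$, obtained by clipping the eigenvalues. Put $\mathrm{dist}_a(M)=\|M-\Pi_aM\|_F$.

For probability measures, let $\mathcal X(Q',Q)=\int(dQ'/dQ)^2dQ$. Applying the same Markov kernel to both measures cannot increase this quantity.

## 2 Preliminary

### 2.1 Markov chain Bernoulli network

**Definition 2.1.** Symmetric binary $n\times n$ matrices $A(1),\dots,A(T)$ form a Markov chain Bernoulli network with dependence at most $\Xi<1$ if the trajectories $\{A_{ij}(t)\}_t$, $i\le j$, are independent Markov chains whose coefficients
$$\lambda_{ij}(t)=\mathbb P(A_{ij}(t)=1\mid A_{ij}(t-1)=1)-\mathbb P(A_{ij}(t)=1\mid A_{ij}(t-1)=0)$$
satisfy $|\lambda_{ij}(t)|\le\Xi$.

This is the model of [5], with independence imposed on whole trajectories, as their proofs require. The coefficients are unknown. The bound $\Xi$ is given, as it is for the theoretical thresholds in [5].

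Put $N_h=1+gh$, so that $N_h\le e^{gh}\le\Xi^{-h}$. Coefficients multiply along a chain. Hence, for $s<t$, we have $|\mathrm{Cov}(A_{ij}(s),A_{ij}(t))|\le\Xi^{t-s}/4$. Also, the laws of an edge from time $t$ onward, given any two events up to time $s$, differ by at most $\Xi^{t-s}$ in total variation.

### 2.2 Change-point detection setups

The change-points $\eta_1<\dots<\eta_K$ are the times $t$ with $\mathbb EA(t)\ne\mathbb EA(t-1)$. We allow $K=0$. With $\eta_0=1$ and $\eta_{K+1}=T+1$, define
$$D_k=\mathbb EA(\eta_k)-\mathbb EA(\eta_k-1),\qquad \kappa_k=\|D_k\|_F,\qquad r_k=\mathrm{rank}(D_k),$$
and $\Delta_k=\min(\eta_k-\eta_{k-1},\eta_{k+1}-\eta_k)$.

Let $\mathcal P(\Delta,r,\kappa)$ be the class of networks in Definition 2.1 with $\Delta_k\ge\Delta$, $r_k\le r$ and $\kappa_k\ge\kappa$ for all $k$.

## 3 Change-point estimation

### 3.1 Methodology

We apply the distillation step of [5] to a dyadic family of local tests, as used in [9]. Fix $0<\delta\le1/2$. Let $a$ be the constant of Lemma B.1 and let $C_1$ be a large absolute constant.

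Write $\bar A_{h,j}$ for the average of $A(t)$ over the block $B_{h,j}=\{(j-1)h+1,\dots,jh\}$. For each $h\in\{1,2,4,\dots\}$ and each window $I=B_{h,j-3}\cup\dots\cup B_{h,j+3}\subset[1,T]$, put
$$X=\sqrt{N_h}(\bar A_{h,j+1}-\bar A_{h,j-1}),\qquad Y=\sqrt{N_h}(\bar A_{h,j+3}-\bar A_{h,j-3}),$$
$$u=3\log\frac{T}{h\delta},\qquad \epsilon=2\Xi^h.$$

Let $\mathrm{Cyc}(X)$ be the sum of $X_{ij}X_{jk}X_{kl}X_{li}$ over closed walks with four distinct undirected edges. Explicitly,
$$\mathrm{Cyc}(X)=\mathrm{tr}X^4-2\sum_i\|X_i\|^4+\sum_{i,j}X_{ij}^4-2\sum_{i\ne j}X_{ii}X_{ij}^2X_{jj}. \tag{3}$$
Define
$$f_2(X,Y)=\langle X,Y\rangle,\qquad f_4(X,Y)=\mathrm{Cyc}(X)+4\sum_i\big(\langle X_i,Y_i\rangle-n\epsilon\big)_+^2 .$$

With $\bar X=\Pi_{3a}X$ and $\bar Y=\Pi_{3a}Y$, we *flag* $I$ if at least one of the following holds:
$$\mathrm{dist}_a(X)>C_1\sqrt u,\qquad f_4(\bar X,\bar Y)>C_1n^2\sqrt u,\qquad f_2(\bar X,\bar Y)>n^2\epsilon+C_1n\sqrt u. \tag{4}$$
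We also flag the singleton $\{t\}$ if the first inequality holds with $h=1$ and $X=\sqrt{N_1}(A(t)-A(t-1))$.

**Algorithm 1 (Distillation).**

1. Collect all flagged intervals.
2. Record the smallest right endpoint, and delete every interval that starts at or before it. Repeat until none remain. This gives $l'_1<\dots<l'_{\hat K}$.
3. Start again from all flagged intervals with time reversed. This gives left endpoints $l_1<\dots<l_{\hat K}$.
4. Output the intervals $[l_k,l_k']$.

Both passes have as many rounds as a largest disjoint family of flagged intervals has members. There are $O(T)$ windows, so the tests take $O(Tn^3)$ operations.

**Remark 1 (The statistics).** Products of two CUSUMs are used in [14], and temporal gaps are used to reduce bias in [15]. Signed four-cycle counts are used for network comparison in [7]. The mean of $\mathrm{Cyc}(X)$ does not depend on the transitions, but it can be small for a jump with orthogonal rows. The second term of $f_4$ corrects this. Clipping gives both statistics sub-Gaussian tails, so no relation between $n$ and $T$ is needed.

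### 3.2 Localization for low-rank changes with unknown ranks

As in [5, 14], we estimate the jump by spectral thresholding and project the data onto the estimate. We then use bisection, without thinning the sequence.

**Algorithm 2 (Localization).** Put $l_0=1$ and $l_{\hat K+1}=T+1$. For each $k$:

1. Let $\hat\Delta_k=\min(l_k-l_{k-1},l_{k+1}-l_k)$. If $l_k=l_k'$ or $\hat\Delta_k<8$, output $\hat\eta_k=l_k$.
2. Otherwise, let $H$ be the largest power of two not exceeding $\hat\Delta_k/8$, and choose $j$ with $l_k\in B_{H,j}$. Put
$$A_-=\bar A_{H,j-2},\qquad A_+=\bar A_{H,j+3},\qquad \hat M=(\mathrm{Id}-\Pi_{2a})\big(\sqrt{N_H}(A_+-A_-)\big).$$
3. Label a block with average $\bar A$ *late* if $\langle\hat M,\bar A-(A_++A_-)/2\rangle>0$, and *early* otherwise.
4. Start with the pair $B_{H,j},B_{H,j+1}$. Halve both blocks to get $b_1,\dots,b_4$. Keep $b_1,b_2$ if $b_2$ is late. Keep $b_2,b_3$ if $b_2$ is early and $b_3$ is late. Otherwise keep $b_3,b_4$.
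5. Repeat the halving until two single times remain. Output the first if it is late, and the second otherwise.

### 3.3 Theoretical results

Write $L_k=\log(T/(\delta\Delta_k))$.

**Theorem 3.1 (Detection at every rank).** There is an absolute constant $C$ such that the following holds. Suppose that each $k$ satisfies at least one of
$$\text{(I)}\quad N_{\Delta_k}\|D_k\|_{op}^2\ge C(n+L_k),\qquad\quad \text{(II)}\quad N_{\Delta_k}\kappa_k^2\ge C\,\Psi_{r_k}\big(L_k,\Xi^{\lfloor\Delta_k/512\rfloor}\big).$$
Then, with probability at least $1-\delta$, Algorithm 1 gives $\hat K=K$ and
$$\eta_k\in[l_k,l_k']\subset[\eta_k-\Delta_k/64,\ \eta_k+\Delta_k/64]\quad\text{for all }k.$$

The proof uses $\Delta_k$ only as a lower bound on the local spacing, so it may be replaced throughout by $\Delta$. Condition (1) implies (I) with $\delta=1/T$. Thus Theorem 3.1 delivers the guarantee of Theorem 3.1 of [5] under a weaker condition.

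**Theorem 3.2 (Minimax lower bound).** There are absolute constants $c,C$ such that the following holds. Let $2\le r\le n$, $T\ge3\Delta$ and $0<\kappa\le n/5$. Put $L=\log(T/\Delta)$ and $\omega=\min\{1/g,\log(en)\}$. If
$$N_\Delta\kappa^2\le c\,\Psi_r\big(L,\omega^{-2}\Xi^{C\Delta}\big),$$
then every estimator satisfies
$$\inf_{\mathbb P\in\mathcal P(\Delta,r,\kappa)}\mathbb P\big(\hat K=K,\ |\hat\eta_k-\eta_k|<\Delta/2\text{ for all }k\big)\le(\Delta/T)^{1/8}.$$

**Remark 2 (How closely the bounds match).** Fix $\delta$ and let $\Delta\ge512$. The two conditions differ only in their constants, including the constant in the exponent, and in the factor $\omega^{-2}$. This factor has no effect in any of the following cases:

- $\Xi$ is bounded away from one.
- $g\Delta\ge\log\log(en)$, since then $\omega^{-2}\ge\Xi^{2\Delta}$.
- $r=O(\sqrt L)$, since then $\Psi_r\asymp L+nr$.

In the remaining regime, we leave open a factor of at most $\log^2(en)$.

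**Remark 3 (The cost of dependence).** Fix $\Xi\in(0,1)$ and take $T=3\Delta$, $\kappa^2=n\ge25$ and $r\ge2$. By Theorems 3.1 and 3.2, the smallest spacing that permits success with probability $0.9$ has order
$$\min(\sqrt r,\ \log n),$$
with constants depending on $\Xi$. For $\Xi=0$, Theorem 3.1 shows that constant spacing suffices. The effect of dependence therefore cannot be described by an effective sample size alone. For a jump with $r$ equal singular values, (1) requires $\Delta\gtrsim r$. At full rank, the requirement falls from $n$ to the optimal order $\log n$.

**Theorem 3.3 (Localization).** There is an absolute constant $C$ such that the following holds. If $N_{\Delta_k}\kappa_k^2\ge C(nr_k+L_k)$ for all $k$, then with probability at least $1-2\delta$, Algorithms 1 and 2 give $\hat K=K$ and
$$|\hat\eta_k-\eta_k|\le\frac{C\log(K/\delta)}{g\kappa_k^2}\quad\text{for all }k.$$
On the same event, $\hat\eta_k=\eta_k$ whenever $\kappa_k^2\ge C\log\{K\log(e/g)/\delta\}$.

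**Theorem 3.4 (Lower bound for localization).** Let $n\ge2$, $T\ge2(K+1)\Delta$, $0<\kappa\le n/5$ and $\kappa^2\le\log(K+1)/8$. Put
$$b=\min\left\{\Delta,\left\lfloor\frac{\log(K+1)}{8g\kappa^2}\right\rfloor\right\}.$$
For every estimator, some member of $\mathcal P(\Delta,2,\kappa)$ with $K$ change-points satisfies
$$\mathbb P\big(\max_k|\hat\eta_k-\eta_k|<b/2\big)\le(K+1)^{-1/4}.$$

**Remark 4 (Comparison with [5]).** Theorem 3.3 weakens the signal requirement from $nr\log^3T$ to $nr+L_k$, and replaces $\log^3T$ in the error by $\log(K/\delta)$. It also drops three assumptions of [5]: polynomial growth of $n$, connection probabilities polynomially separated from $0$ and $1$, and $g\Delta\gg\log T$.

## 4 Conclusion

Heterogeneous Markov transitions affect detection in two ways. They reduce the sample size to $1+g\Delta$, and they add the terms in (2) that involve $\Xi^{\Theta(\Delta)}$. The second effect appears only for changes of growing rank. Open questions include the exact constant in the exponent, the factor $\omega^{-2}$, and the localization rate when (II) holds but $N_\Delta\kappa^2\ll nr$.

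## A Proofs

### Proof of Theorem 3.1

**Step 1 (one window).** Consider a window with $\mathbb EX=\mathbb EY=M$. This holds with $M=0$ if the window has no change-point. It holds with $M=\sqrt{N_h}D_k$ if its only change-point is $\eta_k$ and this lies in the middle block. Put
$$W=X-M,\quad W'=Y-M,\quad M_0=\Pi_{2a}M,\quad Z=(M_0+W,M_0+W').$$
By Lemmas B.1 and B.2, with probability at least $1-e^{-u}$,
$$\mathrm{dist}_a(W)\le C\sqrt u,\qquad |f_q(\bar X,\bar Y)-\mathbb Ef_q(Z)|\le Cn^{q/2}\big(\sqrt u+\mathrm{dist}_{2a}(M)\big),\quad q=2,4. \tag{5}$$
The first inequality also applies to singletons. There are at most $T/h$ windows at scale $h$. These bounds therefore hold simultaneously except with probability at most $3\delta^3\le\delta$. We work on this event.

The blocks of $X$ and $Y$ are separated by at least $h$ times. Hence
$$|\mathbb EW_{ij}W'_{ij}|\le N_hh^{-2}\,\Xi^h\min(h,1/g)^2\le\epsilon. \tag{6}$$
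Let $z_i$ be the inner product of the $i$th rows of the two components of $Z$. Put $v_i=\|(M_0)_i\|^2$ and $E_0=\|M_0\|_F^2$. By (6) and the independence of the edges,
$$|\mathbb Ez_i-v_i|\le n\epsilon,\qquad|\mathbb Ef_2(Z)-E_0|\le n^2\epsilon,\qquad\mathbb E\,\mathrm{Cyc}(M_0+W)=\mathrm{Cyc}(M_0). \tag{7}$$

**Step 2 (no false flags).** If $M=0$, then $\mathbb E(z_i-n\epsilon)_+^2\le\mathrm{Var}(z_i)\le Cn$. Indeed, $z_i$ is a sum of $n$ independent products of sub-Gaussian variables. Thus $\mathbb Ef_4(Z)\le Cn^2$. By (5) and (7), none of the inequalities (4) holds when $C_1$ is large. Every flagged interval therefore contains a change-point.

**Step 3 (power).** Let $M=\sqrt{N_h}D_k$ and $r=r_k$, and suppose that the window is not flagged. Then
$$\mathrm{dist}_{2a}(M)\le\mathrm{dist}_a(X)+\mathrm{dist}_a(W)\le2C_1\sqrt u.$$
Since $M_0$ has rank $r$, this gives
$$\|M\|_{op}^2\le C(n+u),\qquad\|M\|_F^2\le2E_0+Cu,\qquad E_0\le4a^2nr. \tag{8}$$
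The quadratic test, together with (5) and (7), gives $E_0\le2n^2\epsilon+Cn\sqrt u$.

For the four-cycle test, apply $2|x y|\le x^2+y^2$ to the diagonal entries in the last term of (3). This yields
$$\mathrm{Cyc}(M_0)\ge\mathrm{tr}M_0^4-4\sum_iv_i^2\ge E_0^2/r-4\sum_iv_i^2.$$
By Jensen's inequality and (7),
$$\mathbb E(z_i-n\epsilon)_+^2\ge(v_i-2n\epsilon)_+^2\ge v_i^2-4n\epsilon v_i.$$
Consequently,
$$E_0^2/r-16n\epsilon E_0\le\mathbb Ef_4(Z)\le Cn^2\sqrt u,$$
so $E_0\le16nr\epsilon+Cn\sqrt r\,u^{1/4}$. An unflagged window thus satisfies both
$$N_h\|D_k\|_{op}^2\le C(n+u)\quad\text{and}\quad N_h\kappa_k^2\le C\Psi_r(u,\Xi^h). \tag{9}$$

If $\Delta_k\ge256$, choose $h\in(\Delta_k/512,\Delta_k/256]$ and let $I_k$ be the window whose middle block contains $\eta_k$. Here $N_h\ge N_{\Delta_k}/512$ and $u\le CL_k$. Either (I) or (II) contradicts (9), so $I_k$ is flagged.

If $\Delta_k<256$, take $I_k=\{\eta_k\}$. Since $\Psi_r(L,1)=L+nr$, the bounds (8) alone show that $I_k$ is flagged. In both cases, $I_k$ lies within distance $\Delta_k/64$ of $\eta_k$. In particular, the $I_k$ are disjoint.

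**Step 4 (distillation).** We follow [5] and show by induction that $\eta_k\le l_k'\le\max I_k$. Before round $k$, every surviving interval lies to the right of $\eta_{k-1}$ and contains a change-point. Hence $l_k'\ge\eta_k$. The interval $I_k$ has survived because it starts after $I_{k-1}$ ends. Hence $l_k'\le\max I_k$.

No interval survives round $K$, so $\hat K=K$. Reversing time gives $\min I_k\le l_k\le\eta_k$. ∎

### Proof of Theorem 3.2

Put $m=\lfloor n/2\rfloor$, $p=\lfloor r/2\rfloor$ and $N=N_\Delta$. We use only the edges between two disjoint sets of $m$ nodes, and code them as signs $x=2A-1$. Changing their $m\times m$ mean matrix from $0$ to $\mathbf d$ produces a jump of rank $2\,\mathrm{rank}(\mathbf d)$ and squared Frobenius norm $\|\mathbf d\|_F^2/2$.

**Step 1 (reduction to one block).** On a block of length $\Delta$, let $\mathbb Q$ be a mixture of networks with mean zero. Let $\mathbb Q'$ be a mixture of networks with time-constant means $\mathbf d$ satisfying $\mathrm{rank}(\mathbf d)\le p$ and $\|\mathbf d\|_F^2\ge2\kappa^2$. All components have dependence at most $\Xi$. It suffices to construct such a pair with
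$$\mathcal X(\mathbb Q',\mathbb Q)\le e^{L/4}. \tag{10}$$

To see this, let $J=\lfloor T/\Delta\rfloor$. Under $\mathbb P_0$, take $J$ independent blocks with law $\mathbb Q$, followed by independent uniform signs. For $2\le j\le J-1$, obtain $\mathbb P_j$ by giving block $j$ the law $\mathbb Q'$. These $J-1$ laws are mixtures over $\mathcal P(\Delta,r,\kappa)$, and their success events $\mathcal E_j$ are disjoint.

Since $J-1\ge e^{L/2}$, some $j$ has $\mathbb P_0(\mathcal E_j)\le e^{-L/2}$. Cauchy–Schwarz and (10) then give $\mathbb P_j(\mathcal E_j)\le e^{-L/8}$, as required.

**Step 2 (the term $L$).** Define
$$P_{d,\lambda}(x)=\frac{1+dx_1}{2}\prod_{t=2}^{\Delta}\frac{1+x_t\{d+\lambda_t(x_{t-1}-d)\}}2. \tag{11}$$
This is a chain with mean $d$ and coefficients $\lambda_t$ if all $\lambda_t\in[0,1]$, or if $d=0$ and all $|\lambda_t|\le1$.

In the first case, the chain keeps its state with probability $\lambda_t$ and otherwise redraws it. Let $\tilde P_{d,\lambda}$ be its law with the redraw times revealed. Then
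$$\sum\frac{\tilde P_{d,\lambda}\tilde P_{d',\lambda}}{\tilde P_{0,\lambda}}=(1+dd')\prod_{t=2}^\Delta\{1+(1-\lambda_t)dd'\}. \tag{12}$$
Take $\lambda_t=\Xi$ under both laws, and let $\mathbf d'$ be an independent copy of $\mathbf d$. By (12),
$$\mathcal X(\mathbb Q',\mathbb Q)\le\mathbb E\exp\big(N_{\Delta-1}\langle\mathbf d,\mathbf d'\rangle\big). \tag{13}$$
The constant matrix with entries $\sqrt2\kappa/m<1$ therefore gives (10) whenever $N\kappa^2\le L/8$.

**Step 3 (the term $\min(nr,n\sqrt L)$).** Take $G$ from Lemma B.3 and put $\mathbf d=G/(12\sqrt N)$. Its eighth-power bound and Cauchy–Schwarz give $\sum G_{ij}^2G_{ij}'^2\le C\theta^2p^2$. Using $e^x\le(1+x)e^{x^2}$ for $|x|\le1/2$ in (13), we obtain
$$\mathcal X(\mathbb Q',\mathbb Q)\le1.1\exp(C\theta^2p^2).$$
Since $L>1$, the choice $\theta=c\min(1,\sqrt L/p)$ gives (10). As $N\|\mathbf d\|_F^2\ge cmp\theta$, this covers
$$N\kappa^2\le c\min(nr,n\sqrt L).$$
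If $\Xi=0$, the proof is complete. Assume from now on that $\Xi>0$.

**Step 4 (hiding the second-order signal).** Use the same form of $\mathbf d$, now with
$$\theta=c\min\big\{1,\ L^{1/4}/\sqrt p,\ (m/p)\,\Xi^{4C_2\Delta}\big\},$$
where $C_2$ is from Lemma B.5. All entries of $\mathbf d$ lie in the range of that lemma. Under $\mathbb Q'$, conditionally on $\mathbf d$, give the edges independent laws $Q_{\mathbf d_{ij}}$. Under $\mathbb Q$, give them independent laws $Q_0$.

Lemmas B.3 and B.5 yield
$$\mathcal X(\mathbb Q',\mathbb Q)\le e^{C\theta^4p^2}\,\mathbb E\prod_{i,j}\Big(1+\frac{\iota}{144N}G_{ij}G_{ij}'\Big)\le1.1\,e^{C\theta^4p^2}\le e^{L/4}.$$
This covers
$$N\kappa^2\le c\min\{nr,\ n\sqrt rL^{1/4},\ n^2\Xi^{4C_2\Delta}\}.$$

**Step 5 (hiding $p$ rows).** Let $p$ rows of $\mathbf d$ have independent entries uniform on $\{\pm\Xi^{4\Delta}/(12\omega)\}$, and let the other rows vanish. On the chosen rows, use the two laws of Lemma B.6. Elsewhere, use independent uniform signs under both laws. Then
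$$\mathcal X(\mathbb Q',\mathbb Q)\le(1+n^{-2})^{mp}\le e^{1/4}\le e^{L/4}.$$
Since $N\ge1$, this covers $N\kappa^2\le c\,nr\,\omega^{-2}\Xi^{8\Delta}$.

**Step 6 (combination).** Let $\epsilon=\omega^{-2}\Xi^{C\Delta}$ with $C\ge\max(8,4C_2)$.

- If $nr\epsilon\ge n\sqrt rL^{1/4}$, the minimum in (2) is at most $2nr\epsilon$.
- If $n\sqrt L\ge n^2\epsilon$, it is at most $2\min(nr,n\sqrt L)$.
- Otherwise, it is at most $2\min(nr,n\sqrt rL^{1/4},n^2\epsilon)$.

Steps 2–5 therefore cover $N\kappa^2\le c\Psi_r(L,\epsilon)$. ∎

### Proof of Theorem 3.3

**Step 1 (positions of the blocks).** The assumption implies (II), so the event of Theorem 3.1 has probability at least $1-\delta$. On this event, $\Delta_k<256$ gives $l_k=l_k'=\eta_k$.

For $\Delta_k\ge256$, we have $\hat\Delta_k/\Delta_k\in[63/64,65/64]$, and so $\Delta_k/17<H\le\Delta_k/7$. Thus $\eta_k\in B_{H,j}\cup B_{H,j+1}$, and blocks $j-2,\dots,j+3$ contain no other change-point. At most four deterministic pairs $(H,j)$ have these properties. We fix one, bound its errors unconditionally, and take a union bound at the end.

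**Step 2 (the direction).** Put $M=\sqrt{N_H}D_k$, $E=N_H\kappa_k^2$ and $u=c_0E$, where $c_0$ is a small absolute constant. If the constant in the assumption is large enough, then $u\ge nr_k$.

Write $\sqrt{N_H}(A_+-A_-)=M+W$. By Lemma B.1, with probability at least $1-e^{-u}$,
$$W=W_0+W_1,\qquad\|W_0\|_{op}\le a\sqrt n,\qquad\|W_1\|_F\le C\sqrt u.$$
By Weyl's inequality, $(\mathrm{Id}-\Pi_{2a})(M+W_0)$ has rank at most $r_k$. It is within $3a\sqrt n$ of $M$ in operator norm. Since $\mathrm{Id}-\Pi_{2a}$ is 1-Lipschitz,
$$\|\hat M-M\|_F\le3a\sqrt{2nr_k}+C\sqrt u\le\sqrt E/4.$$

At most $Cu/n$ singular values of $W_1$ exceed $a\sqrt n$. Weyl's inequality therefore also gives $\mathrm{rank}(\hat M)\le q:=\lceil Cu/n\rceil$. Hence $U=\hat M/\|\hat M\|_F$ has rank at most $q$ and satisfies $\langle U,D_k\rangle\ge\kappa_k/2$.

**Step 3 (coupling).** Berbee's lemma [1] states that, given random elements $\xi$ and $\zeta$, there is a copy $\zeta^*$ of $\zeta$ that is independent of $\xi$. Moreover, $\mathbb P(\zeta^*\neq\zeta)$ equals the total variation distance between the joint law and the product of its marginals.

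Apply this independently to each edge, with $\zeta$ its trajectory on the two central blocks and $\xi$ its trajectory on blocks $j-2$ and $j+3$. Making these three pieces independent costs at most $2\Xi^H$ in total variation. Restoring the joint law of the outer two costs at most $\Xi^H$.

We obtain a copy $A^*$ of the central data, independent of $(A_-,A_+)$, such that each edge disagrees with probability at most $3e^{1-N_H}$. For any central block, its averages $\bar A$ and $\bar A^*$ then satisfy
$$\mathbb E\exp\{N_H(\bar A_{ij}-\bar A_{ij}^*)^2\}\le1+3e.$$
Thus the upper-triangular entries of
$$V=\sqrt{N_H}\Big\{\bar A-\bar A^*-\tfrac12\big(A_++A_--\mathbb EA_+-\mathbb EA_-\big)\Big\}$$
are independent, centered and sub-Gaussian with an absolute constant.

The matrices of rank at most $q$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(2n+1)q}$ [3, Lemma 3.1]. The difference between such a matrix and its net point splits into two matrices of rank at most $q$ and norm at most $1/4$. So the supremum of $|\langle\cdot,V\rangle|$ is at most twice its maximum over the net. By a union bound, this supremum is at most $C\sqrt u$ with probability at least $1-e^{-u}$.

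**Step 4 (one label).** Take a central dyadic block of length $h$ that lies entirely before $\eta_k$, or entirely at or after it. Its normalized label statistic is
$$\pm\tfrac12\langle U,D_k\rangle+N_H^{-1/2}\langle U,V\rangle+\langle U,\bar A^*-\mathbb E\bar A\rangle.$$
On the events above, the first term has the correct sign and magnitude at least $\kappa_k/4$. The second has magnitude at most $C\sqrt{c_0}\kappa_k\le\kappa_k/8$. For the third, apply Lemma B.1 conditionally on $(A_-,A_+)$. The label is therefore wrong with probability at most
$$C\exp\{-c(1+gh)\kappa_k^2\}. \tag{14}$$

**Step 5 (bisection).** A halving retains $\eta_k$ whenever the blocks covered by Step 4 are correctly labeled. While $\eta_k$ is retained, the blocks examined at each scale belong to a fixed set of at most seven. Hence, for any power of two $h_0\ge1$, the error is less than $2h_0$ outside an event of probability at most
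$$C\sum_{h=h_0,2h_0,4h_0,\dots}\exp\{-c(1+gh)\kappa_k^2\}. \tag{15}$$
For $h_0=1$, the error is zero outside that event.

Choose the least $h_0$ with $cgh_0\kappa_k^2\ge\log(C'K/\delta)$, where $C'$ is large. Then (15) is at most $\delta/K$, and the stated error bound follows.

For indices satisfying the exact-recovery condition, choose $h_0=1$ instead. Then (15) is at most $C\log(e/g)e^{-c\kappa_k^2}\le\delta/K$. A union bound over $k$ completes the proof. ∎

### Proof of Theorem 3.4

Use the constant matrix $\mathbf d$ from Step 2 of the proof of Theorem 3.2. Under $\mathbb P_0$, let the mean alternate between $0$ and $\mathbf d$ at the times $2k\Delta+1$, $1\le k\le K$.

Let $\mathcal B_k$ consist of the $b$ times adjacent to the $k$th change on its mean-zero side. These sets are disjoint. Give coefficient $\Xi$ to transitions inside each $\mathcal B_k$, and coefficient zero to all others. Under $\mathbb P_k$, change the mean on $\mathcal B_k$ to $\mathbf d$. This moves one change-point by $b$ and keeps all spacings at least $\Delta$.

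By (13), $\mathcal X(\mathbb P_k,\mathbb P_0)\le e^{2N_b\kappa^2}\le\sqrt{K+1}$. The $K+1$ success events are disjoint, so one has $\mathbb P_0$-probability at most $1/(K+1)$. Cauchy–Schwarz gives the result. ∎

## B Additional lemmas

**Lemma B.1.** Let $h$ be a power of two, and consider the matrices $\sqrt{N_h}\bar A_{h,j}$ for at most seven consecutive $j$. Every convex function $f$ of them that is 1-Lipschitz in Frobenius norm satisfies
$$\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-ct^2}.$$
Moreover, there is an absolute constant $a$ such that the centered difference $W$ of any two of them satisfies, for $t\ge0$ and $u\ge1$,
$$\mathbb P(\|W\|_{op}>a\sqrt n+t)\le e^{-n-ct^2},\qquad\mathbb P(\mathrm{dist}_a(W)>C\sqrt u)\le e^{-u}.$$

*Proof.* We use Corollary 4 of [11]. For a random vector $\xi\in[0,1]^k$, let $\Gamma$ be upper triangular with unit diagonal and nonnegative entries. For $i<l$, let $\Gamma_{il}^2$ be the largest total variation distance between the laws of $(\xi_l,\dots,\xi_k)$ given two values of $(\xi_1,\dots,\xi_i)$ that differ only in coordinate $i$. Then every convex 1-Lipschitz function of $\xi$ has deviations from its mean bounded by $2\exp(-ct^2/\|\Gamma\|_{op}^2)$.

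Let $b$ be the largest power of two not exceeding $\min(h,1/g)$. Take $\xi$ to be the averages over sub-blocks of length $b$, listed edge by edge. Since $N_hb/h\le2$, our matrices form a linear, 2-Lipschitz function of $\xi$.

The matrix $\Gamma$ is block diagonal, with $\Gamma_{il}^2\le\Xi^{b(l-i-1)}$ within an edge. If $b=h$, its diagonal blocks have size at most seven. Otherwise, $\Xi^b\le e^{-1/2}$. In both cases $\|\Gamma\|_{op}\le7$, which proves the first claim.

Apply it to $v^\top Wv$ for $v$ in a $1/4$-net of the sphere, of size at most $9^n$. This proves the operator-norm bound. It follows that
$$\mathbb E\,\mathrm{dist}_a(W)\le\sqrt n\,\mathbb E(\|W\|_{op}-a\sqrt n)_+\le C.$$
Since $\mathrm{dist}_a$ is convex and 1-Lipschitz, the last claim follows from the first. ∎

**Lemma B.2.** In the notation of the proof of Theorem 3.1, the second bound in (5) holds with probability at least $1-e^{-u}$, for every $u\ge1$.

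*Proof.* Let $\mathcal K$ be the set of pairs of symmetric matrices with operator norms at most $3a\sqrt n$. It is convex and has Frobenius radius at most $Cn$. We first show that $\nabla f_q$ is $Cn^{q/2-1}$-Lipschitz on $\mathcal K$. This is clear for $q=2$.

Each term of (3) is a four-linear form evaluated at $(X,X,X,X)$. For any two slots, the form is bounded by the product of the Frobenius norms in those slots and the operator norms in the other two. For the trace, this is Hölder's inequality. For the other terms it follows from Cauchy–Schwarz, because entries and row norms are bounded by the operator norm. Hence the Hessian of $\mathrm{Cyc}$ has norm at most $Cn$ on $\mathcal K$.

The remaining part of $f_4$ is a sum over rows. The function $z\mapsto(z-n\epsilon)_+^2$ has a 2-Lipschitz derivative bounded by $2|z|$, and rows have norm at most $3a\sqrt n$. The gradient of this part is therefore also $Cn$-Lipschitz.

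Now write
$$f_q=\big(f_q+Cn^{q/2-1}\|\cdot\|_F^2\big)-Cn^{q/2-1}\|\cdot\|_F^2.$$
Both parts are convex on $\mathcal K$. Since $\nabla f_q(0)=0$, both are $Cn^{q/2}$-Lipschitz there. Extend each part $\varphi$ by
$$z\mapsto\inf_{y\in\mathcal K}\{\varphi(y)+Cn^{q/2}\|z-y\|_F\}.$$
The extensions are convex and $Cn^{q/2}$-Lipschitz, and their difference $\tilde f_q$ equals $f_q$ on $\mathcal K$. By Lemma B.1, $|\tilde f_q(Z)-\mathbb E\tilde f_q(Z)|\le Cn^{q/2}\sqrt u$ except with probability at most $Ce^{-u}$.

The same lemma gives $\mathbb P(Z\notin\mathcal K)\le2e^{-n}$ and bounds the $L^2$ norms of $f_q(Z)$ and $\tilde f_q(Z)$ by $Cn^3$. Hence $|\mathbb E\tilde f_q(Z)-\mathbb Ef_q(Z)|\le C$. Finally, since projection is 1-Lipschitz,
$$|f_q(\bar X,\bar Y)-\tilde f_q(Z)|\le Cn^{q/2}\{\mathrm{dist}_{2a}(M)+\mathrm{dist}_a(W)+\mathrm{dist}_a(W')\}.$$
Apply Lemma B.1 to the last two terms and adjust the constants. ∎

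**Lemma B.3.** Let $1\le p\le m$, $0<\theta\le c$ and $s=\theta p/m$. There is a random $m\times m$ matrix $G$ of rank at most $p$ such that, almost surely,
$$\|G\|_F^2\ge c_1mp\theta,\qquad\max_{i,j}|G_{ij}|\le s^{1/4},\qquad\sum_{i,j}G_{ij}^8\le Cm^2s^4\le C\theta^4p^2, \tag{16}$$
where $c_1>0$ is absolute. For an independent copy $G'$ and $0\le t\le1/64$,
$$\mathbb E\prod_{i,j}(1+tG_{ij}G'_{ij})\le1.1\exp(C\theta^4p^2).$$

*Proof.* **Step 1 (a Gaussian model).** Start with $G=\sqrt\theta\,\mathsf Z\mathsf P$, where $\mathsf Z$ is standard Gaussian and $\mathsf P$ is an independent, uniformly distributed orthogonal projection of rank $p$. After adding independent standard Gaussian noise, the rows are conditionally $N(0,I+\theta\mathsf P)$. Compare this mixture with independent $N(0,1+s)$ entries.

Put $\alpha=p/m$, $\vartheta=\theta/(1+s)$ and $B=\vartheta(\mathsf P-\alpha I)$. The usual Gaussian integral for covariance mixtures (see, e.g., [2]) gives
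$$\mathcal X=\mathbb E\det(I-BB')^{-m/2}\le\mathbb E\exp\Big\{\frac m2\big(\mathrm{tr}BB'+\|BB'\|_F^2\big)\Big\}.$$
With $F=\sqrt m\|\mathsf P\mathsf P'\|_F$, we have $\mathbb EF^2=p^2$ and
$$m\,\mathrm{tr}BB'=\vartheta^2(F^2-p^2),\qquad m\|BB'\|_F^2=\vartheta^4\{(1-2\alpha)^2(F^2-p^2)+p^2(1-\alpha)^2\}.$$

A 1-Lipschitz function of a uniform element of $SO(m)$ has centered sub-Gaussian norm at most $C/\sqrt m$ [13, Theorem 5.2.7]; see also [12]. Hence $\xi=F-\mathbb EF$ is sub-Gaussian with an absolute constant.

Since $F^2-p^2=2\xi\,\mathbb EF+\xi^2-\mathbb E\xi^2$, Cauchy–Schwarz gives $\mathbb Ee^{v(F^2-p^2)}\le e^{Cv^2p^2}$ for $0\le v\le c$. Therefore $\mathcal X\le e^{C\theta^4p^2}$.

**Step 2 (rounding).** Round each noisy entry $y$ independently to a sign with mean
$$\psi(y)=\big(45e^{1/2}\sin y-9e^2\sin2y+e^{9/2}\sin3y\big)/240\in[-1,1].$$
Under the comparison law, the signs are independent and uniform. Given $G$, they are independent with means $\phi(G_{ij})$, where
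$$\phi(x)=(45\sin x-9\sin2x+\sin3x)/240=x/8+O(|x|^7),\qquad|\phi|<1/4.$$
Rounding cannot increase $\mathcal X$, so
$$\mathbb E\prod_{i,j}\{1+\phi(G_{ij})\phi(G_{ij}')\}\le e^{C\theta^4p^2}. \tag{17}$$

**Step 3 (conditioning).** The beta moments of $\mathsf P_{jj}$ and Markov's inequality give $\sum_j\mathsf P_{jj}^8\le Cm\alpha^8$ with probability at least $0.99$. Fix such a $\mathsf P$. The third condition in (16) then has conditional probability at least $0.99$, again by Markov's inequality.

The Gaussian correlation inequality [10] states that symmetric convex sets are positively correlated under a centered Gaussian measure. Also, $-\log\mathbb P(|N(0,v)|\le1)\le Cv^8$ for all $v\geq0$. Use this with $v=\theta\mathsf P_{jj}/\sqrt s$ for each entry. The last two conditions of (16) thus hold together with probability at least $0.98e^{-Cm^2s^4}$.

Since $\|G\|_F^2/\theta\sim\chi^2_{mp}$, the first condition fails with probability at most $(ec_1)^{mp/2}\le0.01e^{-mp}$ for small $c_1$. As $Cm^2s^4\le mp$, the event (16) has probability at least $0.97e^{-C\theta^4p^2}$. Condition $G$ on this event.

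For $|x|,|y|\le1$,
$$1+xy/64\le\{1+\phi(x)\phi(y)\}e^{C(x^8+y^8)}.$$
Together with (16) and the nonnegativity of the integrand in (17), this proves the claim for $t=1/64$. The left side of the claim equals
$$\sum_St^{|S|}\Big(\mathbb E\prod_{(i,j)\in S}G_{ij}\Big)^2,$$
which is nondecreasing in $t\ge0$. ∎

**Lemma B.4.** Let $|d|<1$ and $\beta=d^2/(1-d^2)$. For $F\subset\{2,\dots,k\}$, let $\mathrm{run}(F)$ be its number of maximal runs of consecutive integers. Define a linear functional on multi-affine polynomials in $\lambda$ by
$$\mathcal L\prod_{t\in F}\lambda_t=(-\beta)^{\mathrm{run}(F)}.$$
Then the law (11) on $k$ times satisfies
$$\mathcal LP_{d,\lambda}(x)=2^{-k}\Big(1+d\sum_{t=1}^kx_t\Big).$$

*Proof.* For $t_1<\dots<t_j$, consider $\varphi=\prod_{i=1}^j(x_{t_i}+a_i)$ with $a_i=-(-1)^{j-i}d$. These functions, together with the empty product, form a basis, since they are triangular with respect to the monomials. We compare their integrals under the two sides.

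Under $P_{d,\lambda}$, for $s<t$,
$$\mathbb E(x_t-d\mid x_1,\dots,x_s)=(x_s-d)\prod_{s<v\le t}\lambda_v,\qquad(x_s+d)(x_s-d)=1-d^2.$$
Remove the factors of $\varphi$ in pairs from the right. If $j$ is odd, we get $\mathbb E\varphi=0$. If $j$ is even, we get
$$\mathbb E\varphi=(1-d^2)^{j/2}\prod_{t\in F}\lambda_t,\qquad F=(t_1,t_2]\cup\dots\cup(t_{j-1},t_j].$$
This set has $j/2$ runs, so $\mathcal L\mathbb E\varphi=(-d^2)^{j/2}$.

The integral under the right side is $\prod_ia_i+d\sum_i\prod_{l\ne i}a_l$. This is also zero for odd $j$ and $(-d^2)^{j/2}$ for even $j$. ∎

**Lemma B.5.** There are absolute constants $c_2,C_2$ with the following property. Let $0<\Xi<1$. For each $|d|\le c_2\Xi^{C_2\Delta}$, there is a mixture $Q_d$ of the chains $P_{d,\lambda}$, $\lambda\in\{0,\Xi\}^{\Delta-1}$. For all $d,d'$ in this range, these mixtures satisfy
$$\sum_x\frac{Q_d(x)Q_{d'}(x)}{Q_0(x)}\le(1+\iota dd')\exp\{C(d^8+d'^8)\}.$$
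Here $\iota\in[0,2N_\Delta]$ does not depend on $d$ or $d'$.

*Proof.* We construct a signed mixture that is affine in $d$, and then remove its negative part. The choice of constants ensures that $d^2N_\Delta\le1/4$.

**Step 1 (a signed mixture).** Put $\mu_0=\delta_0$ and $\mu_1=(\delta_\Xi-\delta_0)/\Xi$, where $\delta_y$ is a point mass. On affine functions, $\mu_1$ extracts the slope and $\mu_0+\mu_1$ evaluates at $1$.

Let $R\subset\{2,\dots,\Delta\}$ contain each time independently with probability $q=1-\Xi^2\le2g$. Define
$$\nu_d=\mathbb E_R\sum_{F\subset R}(-\beta)^{\mathrm{run}_R(F)}\bigotimes_{t\notin R}(\mu_0+\mu_1)\bigotimes_{t\in R\setminus F}\mu_0\bigotimes_{t\in F}\mu_1,$$
where runs are counted in the ordered set $R$. This measure has total mass one, and $\nu_0=(g\delta_0+\Xi\delta_\Xi)^{\otimes(\Delta-1)}$.

Setting $\lambda_t=1$ freezes the chain at time $t$. Lemma B.4, applied to the times $\{1\}\cup R$, therefore gives
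$$\int P_{d,\lambda}(x)\,d\nu_d=\mathbb E_R\Big[U_R(x)\Big(1+d\sum_{t\in\{1\}\cup R}x_t\Big)\Big]=Q_0(x)\{1+d\ell(x)\}.$$
Here $U_R$ is uniform on paths that can jump only at times in $R$, and $Q_0=\mathbb E_RU_R$. The function $\ell$ is the conditional expectation of the displayed sum given $x$. Thus $\mathbb E_{Q_0}\ell=0$ and
$$\iota:=\mathbb E_{Q_0}\ell^2\le\mathbb E(1+|R|)\le2N_\Delta.$$

**Step 2 (its negative part).** Each term with $F\ne\emptyset$ has coefficient at most $\beta$ in absolute value. Hence, as measures,
$$|\nu_d-\nu_0|\le\beta\bigotimes_t\big(\Xi^2|\mu_0+\mu_1|+q\mu_0+q|\mu_1|\big)\le\beta\bigotimes_t\Xi^{-1}(5g\,\delta_0+\delta_\Xi).$$
Let $w=d\nu_d/d\nu_0$, and let $k$ count the zero coordinates of $\lambda$. Then $|w-1|\le\beta\,\Xi^{-2\Delta}5^k$.

Under $\nu_0$, we have $\mathbb Ez^k\le e^{(z-1)g\Delta}$ for $z\ge1$. For suitable $c_2,C_2$, it follows that
$$\|w-1\|_{32}\le2d^2\Xi^{-C\Delta}\le|d|.$$
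Since $w_-\le|w-1|^8$, we get $\|w_-\|_4\le d^8$. The probability density $\tilde w=w_+/\mathbb Ew_+$ thus satisfies $\|\tilde w-w\|_4\le3d^8$.

**Step 3 (the remainder).** Define $Q_d=\int P_{d,\lambda}\tilde w\,d\nu_0$, and write $Q_d/Q_0=1+d\ell+\zeta_d$. Then $\mathbb E_{Q_0}\zeta_d=0$. By Cauchy–Schwarz and (12),
$$\mathbb E_{Q_0}\zeta_d^2\le\int(\tilde w-w)^2\,\mathcal X(P_{d,\lambda},P_{0,\lambda})\,d\nu_0\le\|\tilde w-w\|_4^2\,\big\|e^{d^2(N_\Delta+k)}\big\|_2\le Cd^{16}.$$
Expanding the product and using $\iota d^2,\iota d'^2\le1/2$ gives
$$\sum_xQ_dQ_{d'}/Q_0\le1+\iota dd'+C(d^8+d'^8).$$
Since $1+\iota dd'\ge1/2$, the claim follows. ∎

**Lemma B.6.** Let $0<\Xi<1$, $\omega=\min\{1/g,\log(en)\}$ and $d=\Xi^{4\Delta}/(12\omega)$. There are a constant coefficient $\lambda\in[0,\Xi]$ and a mixture $Q$ of mean-zero chains with coefficients in $\{\pm\Xi\}$ such that, pointwise,
$$\tfrac12(P_{d,\lambda}+P_{-d,\lambda})\le(1+n^{-2})\,Q.$$

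*Proof.* The case $\Delta=1$ is immediate, so let $\Delta\ge2$. Put $\varrho=1-g\omega\in[0,1)$, $\bar\lambda=\Xi\varrho$ and $\bar z=(1+\bar\lambda)/(1-\bar\lambda)$. Choose $\lambda$ so that $z=(1+\lambda)/(1-\lambda)$ is the positive solution of
$$z^2=(1-d^2)\bar z^2+d^2.$$
Then $0\le\lambda\le\bar\lambda$ and $z\ge\bar z/2$.

The chain $P_{d,\lambda}$ stays at $\pm1$ with probability $\{1+\lambda\pm(1-\lambda)d\}/2$. Write its law as the product of the adjacent two-point laws divided by the interior one-point laws. Collecting the coefficients of $x_{t-1}x_t$ and $x_t$ in the logarithm gives
$$P_{\pm d,\lambda}(x)=\mathcal Z^{-1}P_{0,\bar\lambda}(x)\prod_t(1\pm b_tx_t).$$
Here $b_t=d/z$ at interior times. At the two endpoints, $\operatorname{artanh}b_t$ is the average of $\operatorname{artanh}d$ and $\operatorname{artanh}(d/z)$. In particular,
$$\sigma:=\sum_tb_t\le2d+2d(1-\bar\lambda)\Delta\le4d\omega N_\Delta\le\Xi^{3\Delta}/3.$$

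Put $y_t=x_{t-1}x_t$. For a set $S$ of even size, $\prod_{t\in S}x_t=\prod_{t\in F(S)}y_t$ for some set $F(S)$. Thus
$$\tfrac12(P_{d,\lambda}+P_{-d,\lambda})=\mathcal Z^{-1}P_{0,\bar\lambda}\sum_{|S|\text{ even}}\ \prod_{t\in S}b_t\prod_{t\in F(S)}y_t. \tag{18}$$
Summing over $x$ shows that $\mathcal Z\ge1$.

Let $\varepsilon_2,\dots,\varepsilon_\Delta$ be independent signs with mean $\varrho$, and put $\rho(\varepsilon)=(\bar\lambda+\varepsilon/\Xi)/(1+\varrho\varepsilon)$. For $y=\pm1$,
$$\mathbb E(1+\Xi\varepsilon y)=1+\bar\lambda y,\qquad\mathbb E\{\rho(\varepsilon)(1+\Xi\varepsilon y)\}=y(1+\bar\lambda y).$$
Hence (18) equals $\mathbb E[wP_{0,\Xi\varepsilon}]$, where
$$w=\mathcal Z^{-1}\sum_{|S|\text{ even}}\ \prod_{t\in S}b_t\prod_{t\in F(S)}\rho(\varepsilon_t).$$
In particular, $\mathbb Ew=1$.

We have $|\rho(1)|\le\Xi^{-1}$ and $|\rho(-1)|\le\Xi^{-1}(1+2\varrho/\omega)$. If $k$ counts the negative signs, then
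$$|\mathcal Zw-1|\le(\cosh\sigma-1)\,\Xi^{-\Delta}e^{2\varrho k/\omega}\le\sigma^2\Xi^{-\Delta}e^{2\varrho k/\omega}.$$
If $\omega=1/g$, then $\varrho=0$ and this bound gives $w\ge0$.

Otherwise, $\omega=\log(en)$. Use $w_-\le|\mathcal Zw-1|^\omega$ and $k\sim\mathrm{Bin}(\Delta-1,g\omega/2)$ to obtain
$$\mathbb Ew_-\le(\sigma^2\Xi^{-\Delta})^\omega e^{4g\omega\Delta}\le(\sigma^2\Xi^{-5\Delta})^\omega\le9^{-\omega}\le n^{-2}.$$
In both cases, $Q=\mathbb E[w_+P_{0,\Xi\varepsilon}]/\mathbb Ew_+$ has the required property. ∎
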